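\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathfrak{X}}

\begin{document}

\title{Optimal Large Deviations Exponents for Pivotal Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best possible exponent in the tail bound for unequal probability sampling by the pivotal method, when the pairs may be chosen adaptively. The new inequality holds for every sample size. It contains the general bound of Foster and Hart and the Chernoff bounds given by negative correlation, and on an open set of parameters it is exponentially smaller than all of them. We also find the optimal exponents for given weights and for a fixed order.
\end{abstract}

A sample $S$ of $k$ distinct elements is to be drawn from $[n]=\{1,\dots,n\}$ so that $\PP[i\in S]=kw^i$, where $0\le w^i\le 1/k$ and $\sum_i w^i=1$. Fix a set $A\subset[n]$, let $B$ be its complement, and put
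\[
\alpha:=\sum_{i\in A}w^i,\qquad \eta^A:=\alpha-k\sum_{i\in A}(w^i)^2 .
\]
Throughout, $\eta$ is any number with $\eta^A\le\eta\le\alpha$. We ask how large
\begin{equation}\label{eq:tail}
\PP\left[\frac1k|S\cap A|\ge\alpha+\delta\right]
\end{equation}
can be when $S$ is produced by the pivotal method of Deville and Till\'e [1998], in which pairs of elements repeatedly compete for each other's weight. The benchmark is sampling with replacement, where the bound is $\exp(-kD(\alpha+\delta\|\alpha))$ with $D(y\|x):=y\ln\frac yx+(1-y)\ln\frac{1-y}{1-x}$ (Hoeffding [1963]).

Write
\[
J_0(a,\delta):=(a+\delta)\ln\frac{a+\delta}{a}-\delta,\qquad
J_1(b,\delta):=(b-\delta)\ln\frac{b-\delta}{b}+\delta .
\]
Theorem 1 of Foster and Hart [2024] bounds (\ref{eq:tail}), and the corresponding lower tail, by $\exp(-kJ_0(\eta,\delta))$, however the pairs are chosen. The same method was studied by Srinivasan [2001], who proved that it is negatively correlated. The Chernoff bounds for independent inclusions therefore apply to it (Panconesi and Srinivasan [1997]; see also Harvey and Olver [2014]). Using them for $A$ or for $B$ gives the exponent
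\begin{equation}\label{eq:old}
\max\{J_0(\eta,\delta),\,J_1(1-\alpha,\delta)\},
\end{equation}
which is the best that we know of for the general method. Stronger forms of negative dependence are not available, as even negative association can fail (Kramer, Cutler, and Radcliffe [2011]). They do hold when the order is fixed in advance (Br\"and\'en and Jonasson [2012]).

We construct a supermartingale that uses $A$ and $B$ at the same time. It gives an explicit exponent $J$, which is never below (\ref{eq:old}) and is strictly above it on an open set that we describe exactly (Theorem \ref{th:upper} and Section \ref{s:compare}). We then show that $J$ is \emph{the best possible exponent for all $\alpha$, $\eta$, and $\delta$} (Theorem \ref{th:lower}). In particular, an adaptive choice of pairs can lose a factor arbitrarily close to $2$ in the exponent, relative to sampling with replacement. Theorem \ref{th:given} identifies the optimal exponent when the whole distribution of the weights is given. Theorem \ref{th:order} gives the optimal exponent for a fixed order, and so sharpens the second theorem of Foster and Hart. All optimality statements concern the exponent, and leave factors $e^{o(k)}$ undetermined.

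\section{Product Supermartingales}

We use the notation of Foster and Hart [2024]. The weights start at $X_0=x_0:=kw$, and $x^A:=\sum_{i\in A}x^i$. An element is \emph{undecided} if its weight lies strictly between $0$ and $1$. A \emph{step} takes two undecided elements $i,j$, with total weight $s=x^i+x^j$. It gives weight $\min\{s,1\}$ to one of them, the \emph{winner}, and the rest of $s$ to the other. The winning probabilities are those that preserve expected weights: $i$ wins with probability $x^i/s$ if $s\le1$, and $(1-x^j)/(2-s)$ if $s\ge1$.

A \emph{procedure $\X$} performs steps until no element is undecided, and $S$ is then the set of elements of weight $1$. Each pair may be selected by any rule, possibly randomized, that depends on the past. Every step decides an element, so there are at most $n$ steps. The weight vectors $X_t$ form a martingale, so $\PP[i\in S]=kw^i$.

Let $\lambda\ge0$, let $\varphi,\psi:[0,1]\to[0,\infty)$ vanish at $0$ and $1$, and put
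\[
\Phi(x):=\sum_{i\in A}\varphi(x^i)+\sum_{i\in B}\psi(x^i).
\]
Call $(\lambda,\varphi,\psi)$ a \emph{potential} if no step, from any weights, increases the expectation of $\exp(\lambda x^A+\Phi(x))$. This condition involves only the two active elements. The maximal inequality for nonnegative supermartingales, together with $\Phi\ge0$, gives the following.

\medskip
\noindent\textbf{Observation.} \emph{For every potential, every rule for choosing the steps, and every $d\ge0$,}
\begin{equation}\label{eq:obs}
\PP\left[X_t^A-x_0^A\ge d\text{ for some }t\right]\le\exp(\Phi(x_0)-\lambda d).
\end{equation}

This is the ``pessimistic estimator'' method, as used by Harvey and Olver [2014]. What is new is the following family of potentials. For $u\ge0$ put
\[
h(u):=e^u-1-u,\qquad H(u):=1-(1-u)e^u .
\]
Both functions vanish at $0$, and $0\le h'\le H'$; thus $0\le h\le H$. Let
\[
\Theta:=\{(\theta,q):\theta\ge0,\ 0\le q\le1,\ qH(\theta)<1\},
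\]
and for $(\theta,q)\in\Theta$ define
\begin{equation}\label{eq:fg}
\begin{aligned}
f(x)&:=1+\theta x+q\,h(\theta x),&\qquad F&:=f(1),\\
g(x)&:=1-q\,H(\theta x),& G&:=g(1).
\end{aligned}
\end{equation}
On $[0,1]$ the function $f$ is nondecreasing from $1$ to $F\le e^\theta$, and $g$ is nonincreasing from $1$ to $G>0$.

\begin{lemma}\label{lem:pot}
For every $(\theta,q)\in\Theta$, the triple
\[
\lambda=\ln\frac FG,\qquad \varphi(x)=\ln f(x)-x\ln F,\qquad \psi(x)=\ln g(x)-x\ln G
\]
is a potential. Moreover,
\begin{equation}\label{eq:phi}
\varphi(x)\le(\theta-\ln F)\,x(1-x)\quad\text{and}\quad\psi(x)\le-x\ln G .
\end{equation}
\end{lemma}

\begin{proof}
The case $\theta=0$ is trivial, so let $\theta>0$. With $\bar q:=1-q$ we have
\[
f(x)=\bar q(1+\theta x)+qe^{\theta x},\qquad g(x)=\bar q+q(1-\theta x)e^{\theta x}.
\]
Differentiation gives
\begin{equation}\label{eq:logconc}
(f')^2-ff''=\theta^2\bar q\,g,\qquad (g')^2-gg''=\theta^2q\,e^{\theta x}f .
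\end{equation}
Hence $f$ and $g$ are log-concave on $[0,1]$, and so $\varphi,\psi\ge0$. Next,
\[
\exp(\lambda x^A+\Phi(x))=G^{-(x^A+x^B)}\prod_{i\in A}f(x^i)\prod_{i\in B}g(x^i),
\]
and $x^A+x^B$ never changes. It is thus enough to show that the product of the two active factors does not increase in expectation.

Suppose that both active elements are in $A$, or both are in $B$. The step preserves the sum of their weights and moves them farther apart. By log-concavity, the product does not increase in either outcome.

Now suppose that an element of $A$ of weight $x$ meets an element of $B$ of weight $y$. Write $\theta x=c+z$ and $\theta y=c-z$, and put $\rho:=\min\{c,\theta-c\}$. Then $|z|\le\rho$. The step keeps $c$ fixed and replaces $z$ by a random variable with values $\pm\rho$ and mean $z$. Multiplying out,
\begin{align*}
f(x)g(y)&=\ell_1(z)+q\bar q\,e^{c}\left[e^z+\left((1+z)^2-c^2\right)e^{-z}\right],\\
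h(\rho+z)H(\rho-z)&=\ell_2(z)+e^{\rho}\left[e^z+\left((1+z)^2-\rho^2\right)e^{-z}\right],
\end{align*}
where $\ell_1,\ell_2$ are affine in $z$ for fixed $c$. Therefore, for some affine $\ell_3$,
\begin{equation}\label{eq:key}
f(x)g(y)=\ell_3(z)+q\bar q\,e^{c-\rho}\,h(\rho+z)H(\rho-z)-q\bar q\,(c^2-\rho^2)\,e^{c-z}.
\end{equation}
The step preserves the expectation of the first term. The second term is nonnegative before the step and zero after it. The third term, with its sign, is concave in $z$ because $0\le\rho\le c$, so its expectation does not increase. This proves that the triple is a potential.

By (\ref{eq:logconc}), $\varphi''=-\theta^2\bar q\,g/f^2$, which is nondecreasing. Thus $\varphi'$ is convex, and so is $\varphi(x)/x=\int_0^1\varphi'(sx)\,ds$. The latter function equals $\varphi'(0)=\theta-\ln F$ at $x=0$ and vanishes at $x=1$. This gives the first inequality in (\ref{eq:phi}). The second holds because $g\le1$.
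\end{proof}

\section{A Bound for All Procedures $\X$}

For $a\ge0$ and $0\le\delta\le b$, and with $F,G$ as in (\ref{eq:fg}), put
\begin{equation}\label{eq:J}
\begin{aligned}
\Gamma(\theta,q)&:=(a+\delta)\ln F+(b-\delta)\ln G-\theta a,\\
J(a,b,\delta)&:=\sup_{(\theta,q)\in\Theta}\Gamma(\theta,q).
\end{aligned}
\end{equation}
When $a>0$ and $\delta<b$ we have
\begin{equation}\label{eq:ends}
\Gamma(\delta/a,0)=J_0(a,\delta)\quad\text{and}\quad\Gamma(\delta/b,1)=J_1(b,\delta),
\end{equation}
and these are the maxima of $\Gamma$ on the edges $q=0$ and $q=1$. So (\ref{eq:old}) is what one gets from the two extreme values of $q$.

\begin{theorem}\label{th:upper}
For every procedure $\X$, every $A\subset[n]$, and every $0\le\delta\le1-\alpha$,
\begin{align}
\PP\left[\frac1k|S\cap A|\ge\alpha+\delta\right]
&\le\inf_{(\theta,q)\in\Theta}
\frac{\prod_{i\in A}f(kw^i)\prod_{i\in B}g(kw^i)}{\left(F^{\alpha+\delta}\,G^{1-\alpha-\delta}\right)^k}\label{eq:prod}\\
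&\le\exp\left(-kJ(\eta,1-\alpha,\delta)\right).\label{eq:main}
\end{align}
The same inequalities with $A$ and $B$ interchanged bound the lower tail. In particular, for $0\le\delta\le\alpha$,
\[
\PP\left[\frac1k|S\cap A|\le\alpha-\delta\right]\le\exp\left(-kJ(\eta^B,\alpha,\delta)\right).
\]
\end{theorem}

\begin{proof}
For the potential of Lemma \ref{lem:pot}, the ratio in (\ref{eq:prod}) equals $\exp(\Phi(x_0)-\lambda k\delta)$. So (\ref{eq:prod}) follows from (\ref{eq:obs}) with $d=k\delta$. Since $\sum_{i\in A}x_0^i(1-x_0^i)\le k\eta$ and $\theta\ge\ln F$, the estimates (\ref{eq:phi}) give
\[
\Phi(x_0)-\lambda k\delta\le k\eta(\theta-\ln F)-k(1-\alpha)\ln G-k\delta\ln\frac FG=-k\,\Gamma(\theta,q),
\]
with $a=\eta$ and $b=1-\alpha$. This proves (\ref{eq:main}). The lower tail of $A$ is the upper tail of $B$.
\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} For $q=0$ the ratio in (\ref{eq:prod}) is the Chernoff bound for the upper tail of independent inclusions in $A$. For $q=1$ it is the Chernoff bound for the lower tail of independent inclusions in $B$. Bennett's [1962] inequality is a weakening of these bounds, so Theorem \ref{th:upper} contains both halves of Theorem 1 of Foster and Hart.\footnote{Their argument uses their identity (6), for the sum of the conditional variances of one weight, along every path. In general it holds only in expectation: with three weights $1/3$ and $k=1$, the sum for the first element is $1/9$ or $1/3$, with mean $2/9$. Our proofs do not use it.}

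\emph{(b)} The estimators of Harvey and Olver are concave along every transfer of weight between two elements. Ours are not. When $0<q<1$, the second derivative of $f(x)g(y)$ with respect to $z$ at $y=0$ is $q\bar q\,h(\theta x)>0$. The gain comes from the fact that a step goes all the way to $z=\pm\rho$, where the middle term of (\ref{eq:key}) vanishes.

\section{``Opposite Side'' Procedures $\X^\circ$}

We now describe procedures that attain the exponent $J$. Fix an integer $N\ge2$, and call an element whose initial weight is $1/N$ a \emph{grain}.

\begin{quotation}
\noindent\textbf{Procedure $\X^\circ$.} A \emph{round} starts with a step between an unused grain of $A$ and an unused grain of $B$. The current winner then meets an unused grain from the side to which it does \emph{not} belong. This is repeated until $N$ grains have been used, so that the last winner has weight $1$.

Play a prescribed number $r$ of rounds, stopping earlier if a required grain is unavailable. Then perform steps inside $A$ for as long as possible, and finish in any way.
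\end{quotation}

Let $P_k(\alpha,\eta,\delta)$ be the supremum of (\ref{eq:tail}) over all populations, all sets $A$ of relative weight $\alpha$ with $\eta^A\le\eta$, and all procedures $\X$.

\begin{theorem}\label{th:lower}
For all $0<\eta\le\alpha<1$ and $0<\delta<1-\alpha$,
\[
\lim_{k\to\infty}-\frac1k\ln P_k(\alpha,\eta,\delta)=J(\eta,1-\alpha,\delta).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{th:upper}, only a lower bound on $P_k$ is needed. Put $a:=\eta$ and $b:=1-\alpha$.

\emph{Step 1: the law of a round.} Suppose that the supply of grains is unlimited. We claim that after $j\ge2$ grains have been used, the probability that exactly $i$ of them came from $A$, where $1\le i\le j-1$, and that the current winner is in $A$ (respectively, in $B$) is
\[
\frac{j-i}{j(j-1)}\qquad\left(\text{respectively, }\frac{i}{j(j-1)}\right).
\]
This is clear for $j=2$. After $j+1$ grains, the count $i$ arises either from the count $i$ with a winner in $A$, or from the count $i-1$ with a winner in $B$. These cases have total probability $1/j$. The old winner wins again with probability $j/(j+1)$. So the probability of the count $i$ with a winner in $A$ is
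\[
\frac{j-i}{j(j-1)}\cdot\frac{j}{j+1}+\frac{i-1}{j(j-1)}\cdot\frac1{j+1}=\frac{j+1-i}{(j+1)j},
\]
and the claim follows by induction.

Let $\tau$ be the total initial weight of the grains of $A$ used in a round. Let $\omega$ be $1$ if the last winner is in $A$, and $0$ otherwise. The round changes $x^A$ by $\omega-\tau$. By the claim, as $N\to\infty$ the pair $(\omega,\tau)$ converges in distribution to the law $\mu$ under which
\[
\tau\text{ is uniform on }[0,1]\quad\text{and}\quad\mu[\omega=1\mid\tau]=1-\tau .
\]

\emph{Step 2: the population.} Let $k$ be large. Put into $A$ exactly $\lceil k(\alpha-\eta)\rceil$ elements of weight $1$. The remaining weight of $A$ lies in $(ka-1,ka]$; divide it into grains and at most one smaller element. Divide the weight $kb$ of $B$ in the same way. Then $\eta^A\le\eta$.

Couple $\X^\circ$ with $r$ independent rounds $(\omega_\ell,\tau_\ell)$ played with unlimited supply. For $\delta_0>0$ let $\mathcal E$ be the event
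\begin{equation}\label{eq:event}
\sum_{\ell=1}^r\tau_\ell<ka-2,\qquad \sum_{\ell=1}^r(1-\tau_\ell)<kb-2,\qquad \sum_{\ell=1}^r(\omega_\ell-\tau_\ell)>k\delta_0+1 .
\end{equation}
On $\mathcal E$ the grains suffice for all $r$ rounds, after which $x^A>k(\alpha+\delta_0)+1$. The steps inside $A$ then leave $\lfloor x^A\rfloor$ elements of $A$ with weight $1$. The inequalities (\ref{eq:event}) define an open set, so letting $N\to\infty$ with $k$ and $r$ fixed gives
\begin{equation}\label{eq:port}
P_k(\alpha,\eta,\delta_0)\ge\mu^{\otimes r}[\mathcal E].
\end{equation}

\emph{Step 3: tilting a round.} For $\theta>0$,
\[
\int_0^1(1-\tau)e^{-\theta\tau}d\tau=\frac{H(\theta)}{\theta^2e^\theta},\qquad
\int_0^1\tau e^{-\theta\tau}d\tau=\frac{h(\theta)}{\theta^2e^\theta},
\]
and $FH(\theta)+Gh(\theta)=(1+\theta)H(\theta)+h(\theta)=\theta^2e^\theta$. Hence the affine function
\[
\Lambda_{\theta,q}(\omega,\tau):=\omega\ln F+(1-\omega)\ln G-\theta\tau
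\]
satisfies
\begin{equation}\label{eq:one}
\EE_\mu\exp(\Lambda_{\theta,q})=1\qquad\text{for all }(\theta,q)\in\Theta .
\end{equation}
Let $\mu_{\theta,q}$ be the probability measure with density $\exp(\Lambda_{\theta,q})$ with respect to $\mu$.

Call $(\theta,q)\in\Theta$ \emph{critical} if $\theta>0$, $\partial_\theta\Gamma=0$, and $\partial_q\Gamma$ is $\le0$, $=0$, or $\ge0$ according as $q=0$, $0<q<1$, or $q=1$. On $\Theta$ we have $F\le2+\theta$ and $G\le1$, so $\Gamma\to-\infty$ as $\theta\to\infty$ or $G\to0$. Thus $\Gamma$ attains its maximum. The maximum is positive by (\ref{eq:ends}), whereas $\Gamma(0,q)=0$. So every maximizer is critical.

Take any critical point, and let $\bar\omega,\bar\tau$ be the means of $\omega,\tau$ under $\mu_{\theta,q}$. We claim that there is a $\sigma>0$ with
\begin{equation}\label{eq:sigma}
\begin{gathered}
\sigma\bar\tau\le a,\qquad\sigma(1-\bar\tau)\le b,\qquad\sigma(\bar\omega-\bar\tau)=\delta,\\
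\sigma\Lambda_{\theta,q}(\bar\omega,\bar\tau)=\Gamma(\theta,q).
\end{gathered}
\end{equation}
Differentiating (\ref{eq:one}) shows that $\partial_\theta\Lambda$ and $\partial_q\Lambda$ vanish at $(\bar\omega,\bar\tau)$. Also,
\[
\Gamma(\theta,q)=(a+b)\,\Lambda_{\theta,q}\left(\beta,\frac a{a+b}\right),\qquad\text{where }\beta:=\frac{a+\delta}{a+b}.
\]
The derivative $\partial_q\Lambda=\omega h(\theta)/F-(1-\omega)H(\theta)/G$ is strictly increasing in $\omega$ and does not involve $\tau$. So $\partial_q\Gamma$ has the sign of $\beta-\bar\omega$. There are three cases.
\begin{itemize}
\item If $0<q<1$, then $\bar\omega=\beta$, and $\partial_\theta\Gamma=0$ gives $\bar\tau=a/(a+b)$. Take $\sigma=a+b$.
\item If $q=0$, then $\theta=\delta/a$ and $\bar\omega\ge\beta$. Here $\Lambda=\omega\ln(1+\theta)-\theta\tau$, and so $\bar\omega=(1+\theta)\bar\tau$. Take $\sigma=(a+\delta)/\bar\omega$. Then $\sigma\le a+b$ and $\sigma\bar\tau=a$.
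\item If $q=1$, then $\theta=\delta/b$ and $\bar\omega\le\beta$. Here $\Lambda=(1-\omega)\ln(1-\theta)+\theta(1-\tau)$, and so $1-\bar\omega=(1-\theta)(1-\bar\tau)$. Take $\sigma=(b-\delta)/(1-\bar\omega)$. Then $\sigma\le a+b$ and $\sigma(1-\bar\tau)=b$.
\end{itemize}
In each case (\ref{eq:sigma}) follows by substitution.

For later use we show that \emph{a critical point is the unique maximizer of $\Gamma$}. Let $(\theta',q')$ be any other point of $\Theta$, with corresponding values $F',G'$. By (\ref{eq:sigma}),
\begin{align*}
\Gamma(\theta',q')&=\delta\ln\frac{F'}{G'}-a(\theta'-\ln F')+b\ln G'\\
&\le\sigma\Lambda_{\theta',q'}(\bar\omega,\bar\tau)<\sigma\Lambda_{\theta,q}(\bar\omega,\bar\tau)=\Gamma(\theta,q).
\end{align*}
The strict inequality holds because the difference of the two sides is $\sigma$ times the relative entropy between the distinct measures $\mu_{\theta,q}$ and $\mu_{\theta',q'}$.

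\emph{Step 4: change of measure.} Let $0<\delta_0<\delta<b$, and apply Step 3 to the maximizer for $\delta$. Choose $s\in(\delta_0/\delta,1)$ and $r=\lfloor s\sigma k\rfloor$. By (\ref{eq:sigma}) and the law of large numbers, with $\mu_{\theta,q}^{\otimes r}$-probability tending to $1$ the event $\mathcal E$ occurs and $\sum_\ell\Lambda_{\theta,q}(\omega_\ell,\tau_\ell)\le kJ(a,b,\delta)$. Together with (\ref{eq:port}), this gives
\[
P_k(\alpha,\eta,\delta_0)\ge(1-o(1))\exp(-kJ(a,b,\delta)).
\]
The function $J(a,b,\cdot)$ is finite and convex on $(0,b)$, and hence continuous. Letting $\delta\downarrow\delta_0$ proves the theorem at $\delta_0$, which was arbitrary.
\end{proof}

\section{Populations with Given Weights}

One may know more about the weights than $\alpha$ and $\eta$. We show that potentials still give the exact exponent.

Fix $N\ge2$, and suppose that all the weights $x_0^i$ are multiples of $1/N$; steps preserve this property. The \emph{type} of an undecided element consists of its side ($A$ or $B$) and its weight. The \emph{profile} $\nu\in\mathbb R_+^{2(N-1)}$ lists the number of elements of each type. A step between two given types has two outcomes $o=1,2$. Outcome $o$ has probability $p_o\ge1/N$, changes $x^A$ by $y_o$, and changes the profile by $\Delta_o$.

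Let $u\ge0$ be the vector of the values of $\varphi$ and $\psi$ on the types. For these weights, the condition defining a potential is
\begin{equation}\label{eq:constr}
\sum_{o=1,2}p_o\exp(\lambda y_o+u\cdot\Delta_o)\le1\qquad\text{for every pair of types.}
\end{equation}
Put
\[
I(\nu,d):=\sup\{\lambda d-u\cdot\nu:\ \lambda\ge0\text{ and }u\ge0\text{ satisfy (\ref{eq:constr})}\}.
\]
This is a convex program in $2N-1$ variables, whatever the values of $n$ and $k$. Let $d_{\max}(\nu)$ be the smaller of $\sum_{i\in A}(1-x^i)$ and $\sum_{i\in B}x^i$, both sums being over undecided elements. No larger increase of $x^A$ is possible. Both sums are linear in $\nu$, which defines $d_{\max}$ for all real $\nu\ge0$.

\begin{theorem}\label{th:given}
For each $k$, consider a population of total weight $k$ whose weights are multiples of $1/N$, and let $\nu_k$ be its profile. Under every procedure $\X$, the probability (\ref{eq:tail}) is at most $\exp(-kI(\nu_k/k,\delta))$. If $\nu_k/k\to\nu$, all coordinates of $\nu$ are positive, and $0<\delta<d_{\max}(\nu)$, then the maximum of (\ref{eq:tail}) over all procedures $\X$ is
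\[
\exp(-kI(\nu,\delta)+o(k)).
\]
\end{theorem}

\begin{proof}
The first statement is (\ref{eq:obs}). For the second, take any real $\nu\ge0$ and start from the profile $\lfloor\nu\rfloor$, whose total weight need not be an integer. Let $e^{-L(\nu,d)}$ be the maximal probability of increasing $x^A$ by at least $d$, when steps are chosen adaptively and one may stop at any time.

The function $L$ is nonincreasing in $\nu$ and nondecreasing in $d$. It is subadditive, because disjoint populations can be treated separately. If $d\le d_{\max}(\lfloor\nu\rfloor)$, then $L(\nu,d)\le\|\nu\|_1\ln N$: perform steps between $A$ and $B$ for as long as possible, and consider the event that $A$ wins them all. By Fekete's lemma, the finite limit
\[
R(\nu,d):=\lim_{r\to\infty}\frac1rL(r\nu,rd)
\]
exists on the open convex cone $C:=\{(\nu,d):\nu>0,\ 0<d<d_{\max}(\nu)\}$. It is homogeneous and subadditive, hence convex and continuous. By the monotonicity of $L$,
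\begin{equation}\label{eq:conv}
\frac1rL(\nu_r,d_r)\to R(\nu,d)\qquad\text{whenever }\frac1r(\nu_r,d_r)\to(\nu,d)\in C .
\end{equation}
After stopping, steps inside $A$ ensure that $|S\cap A|\ge\lfloor x^A\rfloor$. So the maximum in the theorem lies between $e^{-L(\nu_k,k\delta+1)}$ and $e^{-L(\nu_k,k\delta)}$. It remains to prove that $R=I$ on $C$.

By (\ref{eq:obs}) we have $0\le I\le R$. Let $(\nu,d)$ be a point at which $R$ is differentiable, and write its gradient as $(-u,\lambda)$. Monotonicity gives $u\ge0$ and $\lambda\ge0$. Fix a pair of types, a probability vector $(p_1',p_2')$, and a small $\varepsilon>0$. Starting from $\lfloor r\nu\rfloor$, perform steps on $\lfloor\varepsilon r\rfloor$ disjoint pairs of these types. The probability that outcome $1$ occurs exactly $\lfloor p_1'\lfloor\varepsilon r\rfloor\rfloor$ times is $\exp(-\varepsilon rD(p_1'\|p_1)+o(r))$. Continuing optimally from there, and using (\ref{eq:conv}), we get
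\[
R(\nu,d)\le\varepsilon D(p_1'\|p_1)+R\Bigl(\nu+\varepsilon\sum_op_o'\Delta_o,\ d-\varepsilon\sum_op_o'y_o\Bigr).
\]
Differentiating at $\varepsilon=0$ yields
\[
\sum_op_o'(\lambda y_o+u\cdot\Delta_o)-D(p_1'\|p_1)\le0 .
\]
The maximum of the left side over $p'$ is the logarithm of the sum in (\ref{eq:constr}). Thus $(\lambda,u)$ satisfies (\ref{eq:constr}), and Euler's identity gives $R(\nu,d)=\lambda d-u\cdot\nu\le I(\nu,d)$. The points of differentiability are dense in $C$, and both $R$ and $I$ are finite and convex there. Hence $R=I$ on all of $C$.
\end{proof}

\noindent\textbf{Remark.} If some coordinates of $\nu$ vanish, the definition of $I$ gives $I(\nu+\varepsilon\mathbf 1,\delta)\uparrow I(\nu,\delta)$ as $\varepsilon\downarrow0$. So the exponent $I(\nu,\delta)$ is approached after adding an arbitrarily small proportion of further elements.

\section{Fixed Order Procedures $\X^*$}

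\emph{Procedure $\X^*$} fixes an order on $[n]$ in advance, and always pairs the first two undecided elements. For this procedure, Theorem 2 of Foster and Hart gives the exponent
\[
J^*(\eta,\delta):=D\left(\frac{\eta+\delta}{1+\eta}\,\Big\|\,\frac{\eta}{1+\eta}\right).
\]
Here $|S\cap A|$ is distributed as a sum of $k$ independent Bernoulli variables. This follows from the strong Rayleigh property (Br\"and\'en and Jonasson [2012]); a proof is included in the Appendix. By Hoeffding [1963, Theorem 1], the exponent $D(\alpha+\delta\|\alpha)$ of sampling with replacement is therefore valid as well. The same representation leads quickly to the optimal exponent.

For $0<v<b$ and $0<\delta<b$ put
\[
K(v,b,\delta):=m\,D\left(p+\frac\delta m\,\Big\|\,p\right),\qquad\text{where }p:=\frac vb\text{ and }m:=\frac b{1-p}.
\]

\begin{theorem}\label{th:order}
Let $0<\eta\le\alpha<1$ and $v:=\min\{\eta,\alpha(1-\alpha)\}$. Under every procedure $\X^*$,
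\begin{align*}
\PP\left[\frac1k|S\cap A|\ge\alpha+\delta\right]&\le\exp(-kK(v,1-\alpha,\delta))&&(0<\delta<1-\alpha),\\
\PP\left[\frac1k|S\cap A|\le\alpha-\delta\right]&\le\exp(-kK(v,\alpha,\delta))&&(0<\delta<\alpha).
\end{align*}
For all such $\alpha,\eta,\delta$, neither exponent can be increased.
\end{theorem}

\begin{proof}
Put $b:=1-\alpha$, and let $y_1,\dots,y_k$ be the means of independent Bernoulli variables whose sum is distributed as $|S\cap B|$. Then $\sum_\ell y_\ell=kb$, and $\sum_\ell y_\ell(1-y_\ell)$ is the variance of $|S\cap A|$. This variance is at most $kb(1-b)$ by concavity. It is also at most $k\eta$, because each product $X_t^iX_t^j$ with $i\ne j$ is a supermartingale, which makes the covariances of the inclusions nonpositive. Thus $\sum_\ell y_\ell^2\ge kb-kv=kb(1-p)$.

For $0<s<1$, the function $\gamma(y):=y^{-1}\ln(1-sy)=-\sum_{j\ge1}s^jy^{j-1}/j$ is concave and decreasing on $[0,1]$. Jensen's inequality, with the weights $y_\ell/(kb)$, gives
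\[
\ln\EE(1-s)^{|S\cap B|}=\sum_\ell y_\ell\gamma(y_\ell)\le kb\,\gamma(1-p)=km\ln(1-s(1-p)).
\]
By Markov's inequality,
\[
\PP[\,|S\cap B|\le k(b-\delta)\,]\le(1-s)^{-k(b-\delta)}\,(1-s(1-p))^{km}.
\]
The minimum over $s$ is $\exp(-kK(v,b,\delta))$, as in the binomial Chernoff bound.

For optimality, note that $p\le\alpha$, and so $m\le1$. Let the population begin with $M:=\lfloor km-1/(4p(1-p))\rfloor$ consecutive pairs, each consisting of an element of $A$ of weight $p$ and an element of $B$ of weight $1-p$. The weights still to be assigned to $A$ and to $B$ are nonnegative and have an integer sum. Assign them using elements of weight $1$ and at most one more pair of total weight $1$. Then $k\eta^A\le Mp(1-p)+1/4\le kv$. The pairs are decided independently, so
\[
|S\cap A|-k\alpha\ge\mathrm{Binomial}(M,p)-Mp-1 .
\]
By Stirling's formula, (\ref{eq:tail}) is at least $\exp(-kK(v,b,\delta)+o(k))$.

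Interchanging $A$ and $B$ gives both assertions for the lower tail. Indeed, the two counts have the same variance, and $\eta^A=\eta^B$ in the example.
\end{proof}

\noindent\textbf{Remark.} Theorems 1 and 3 of Hoeffding [1963], applied to the Bernoulli summands, give the exponents $D(\alpha+\delta\|\alpha)$ and $J^*(\eta,\delta)$. Being optimal, $K(v,1-\alpha,\delta)$ is at least as large as both.

\section{Comparing the Bounds}\label{s:compare}

\textbf{Where the improvement is strict.} Let $a=\eta>0$, $b=1-\alpha$, and $0<\delta<b$. By Step 3 in the proof of Theorem \ref{th:lower}, each of the two points in (\ref{eq:ends}) maximizes $\Gamma$ if and only if it is critical. Computing $\partial_q\Gamma$ at these points gives
\begin{align}
J(a,b,\delta)=J_0(a,\delta)&\iff a\,h(\delta/a)\le(b-\delta)\,H(\delta/a),\label{eq:reg0}\\
J(a,b,\delta)=J_1(b,\delta)&\iff(a+\delta)\,h(\delta/b)\ge b\,H(\delta/b).\label{eq:reg1}
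\end{align}
When one of these conditions holds, Theorem \ref{th:lower} shows that the earlier exponent (\ref{eq:old}) cannot be improved. On the open set where both fail, $J$ is strictly larger than (\ref{eq:old}).

Since the maximizer is unique, this open set contains every point at which $J_0=J_1$. With $\eta=\alpha$ there is such a point for every $0<\delta\le3/4$. Indeed, $J_0-J_1$ tends to $+\infty$ as $\alpha\downarrow0$, and to $-\ln(1-\delta)-2\delta<0$ as $\alpha\uparrow1-\delta$.

\bigskip
\noindent\textbf{The cost of adaptivity.} We have $J_0(\alpha,\delta)+J_1(1-\alpha,\delta)=D(\alpha+\delta\|\alpha)$. Together with Pinsker's inequality, this shows that every procedure $\X$ satisfies
\[
\PP\left[\frac1k|S\cap A|\ge\alpha+\delta\right]\le\exp\left(-\frac k2D(\alpha+\delta\|\alpha)\right)\le\exp(-\delta^2k).
\]
This much follows already from (\ref{eq:old}). Theorem \ref{th:lower} shows that the constants $1/2$ and $1$ are both optimal. Take $\eta=\alpha=1/2-\delta$. Then (\ref{eq:reg0}) holds, because $h\le H$, and so $J=J_0\le\delta^2/(1-2\delta)$. Now let $\delta\to0$. In particular, the bound $\exp(-2\delta^2k)$, which holds with replacement and for $\X^*$, is false for general procedures $\X$.

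\bigskip
The table lists the exponents, rounded to three decimals, in three cases. The first is taken from the example of Foster and Hart.
\[
\begin{tabular}{|l||c|c|c|}
\hline
$(\alpha,\ \alpha+\delta,\ \eta)$ & $(\frac15,\frac13,0.12)$ & $(\frac12,\frac34,\frac12)$ & $(\frac14,0.95,\frac14)$\\ \hline\hline
With replacement & 0.049 & 0.131 & 1.133\\ \hline\hline
$\X$: Foster and Hart [$J_0$] & 0.056 & 0.054 & 0.568\\ \hline
$\X$: negative correlation [(\ref{eq:old})] & 0.056 & 0.077 & 0.568\\ \hline
$\X$: optimal [$J$] & 0.056 & 0.077 & 0.593\\ \hline\hline
$\X^*$: Foster and Hart [$J^*$] & 0.058 & 0.059 & 0.726\\ \hline
$\X^*$: optimal [$K$] & 0.061 & 0.131 & 1.133\\ \hline
\end{tabular}
\]
In the last column, $\theta=2$ and $q=0.08$ already give $\Gamma>0.593$. For $k=100$ this lowers the bound given by (\ref{eq:old}) by a factor of about $12$.

\appendix
\section{Appendix. The Bernoulli Representation}

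We prove the known fact used in Theorem \ref{th:order}. For a procedure $\X^*$, let $Q(z):=\EE\prod_{i\in S}z_i$. We claim that $Q(z)\ne0$ whenever all the $z_i$ lie in the open upper half-plane.

The proof is by induction on the number of undecided elements. If there are none, then $Q$ is a monomial. Otherwise, let $i,j$ be the first two, let $s$ be their total weight, and let $\pi$ be the probability that $i$ wins. Put $\zeta:=\pi z_i+(1-\pi)z_j$. Replace $i,j$ by a single element $*$, placed first in the order, whose weight is $s$ if $s<1$ and $s-1$ otherwise. Let $\tilde Q=Q_0+z_*Q_1$ be the polynomial of this smaller population.

The rest of the procedure does not depend on which of $i,j$ plays the role of $*$. If $s<1$, then $Q$ is $\tilde Q$ evaluated at $z_*=\zeta$. If $s\ge1$, then $Q=\zeta Q_0+z_iz_jQ_1$, which is $\zeta\tilde Q$ evaluated at
\[
z_*=\left(\frac\pi{z_j}+\frac{1-\pi}{z_i}\right)^{-1}.
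\]
In both cases $\zeta$ and $z_*$ lie in the open upper half-plane, which proves the claim.

Now set $z_i=z$ on $A$ and $z_i=1$ on $B$. If $\operatorname{Im}z>0$, a small rotation moves both $z$ and $1$ into the open upper half-plane. Since $Q$ is homogeneous, it follows that $\EE z^{|S\cap A|}\ne0$. This polynomial has nonnegative coefficients and degree at most $k$, so all its roots are real and nonpositive. Its value at $z=1$ is $1$, so it is a product of $k$ factors $1-p_\ell+p_\ell z$ with $0\le p_\ell\le1$, as required.

\section*{References}
\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em}
\item Bennett, G. [1962], ``Probability Inequalities for the Sum of Independent Random Variables,'' \emph{Journal of the American Statistical Association} 57, 33--45.
\item Br\"and\'en, P. and J. Jonasson [2012], ``Negative Dependence in Sampling,'' \emph{Scandinavian Journal of Statistics} 39, 830--838.
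\item Deville, J.-C. and Y. Till\'e [1998], ``Unequal Probability Sampling Without Replacement Through a Splitting Method,'' \emph{Biometrika} 85, 89--101.
\item Foster, D. P. and S. Hart [2024], ``Large Deviations Inequalities for Unequal Probability Sampling Without Replacement,'' arXiv:2411.03955.
\item Harvey, N. J. A. and N. Olver [2014], ``Pipage Rounding, Pessimistic Estimators and Matrix Concentration,'' \emph{Proceedings of the 25th ACM--SIAM Symposium on Discrete Algorithms}; arXiv:1307.2274.
\item Hoeffding, W. [1963], ``Probability Inequalities for Sums of Bounded Random Variables,'' \emph{Journal of the American Statistical Association} 58, 13--30.
\item Kramer, J. B., J. Cutler, and A. J. Radcliffe [2011], ``Negative Dependence and Srinivasan's Sampling Process,'' \emph{Combinatorics, Probability and Computing} 20, 347--361.
\item Panconesi, A. and A. Srinivasan [1997], ``Randomized Distributed Edge Coloring via an Extension of the Chernoff--Hoeffding Bounds,'' \emph{SIAM Journal on Computing} 26, 350--368.
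\item Srinivasan, A. [2001], ``Distributions on Level-Sets with Applications to Approximation Algorithms,'' \emph{Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science}, 588--597.
\end{list}

\end{document}
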